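# A sharp approximation threshold for two-block lecture-hall assignment with interchangeable halls and bounded distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximability of the *lecture-hall assignment problem*, in which timetabled lectures are placed in halls so as to minimize student walking. Raviv (2026) showed that the problem has no constant-factor approximation unless P = NP, using instances with unrestricted distances. We determine the exact threshold when all distances between distinct halls lie in a fixed interval $[1,\Delta]$, halls are interchangeable, and no lecture fits inside a break between successive lectures. A matching algorithm then has ratio $\Delta$, and every fixed smaller ratio is NP-hard to achieve. The lower bound holds with two time blocks, metric distances, shared enrollments in $\{0,1\}$ and bounded lecture sizes, even if the algorithm may overbook each hall by a constant factor. Unless NP has randomized quasi-polynomial algorithms, ratio $(1-\varepsilon)\Delta$ is also unattainable for $\Delta=\lfloor(\log_2 n)^\alpha\rfloor$, where $n$ is the number of halls and $0<\alpha<1/2$ and $\varepsilon>0$ are fixed. The same thresholds hold for the classical quadratic assignment problem with metric distances in $[1,\Delta]$, where an arbitrary permutation has ratio $\Delta$.

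*Keywords:* lecture-hall assignment, quadratic assignment problem, hardness of approximation, label cover, graphs of large girth

## 1. Introduction and background

Once a university has fixed its timetable, the choice of halls determines how far students walk between lectures. Raviv (2026) modeled this choice as an optimization problem with a quadratic objective. His complexity result (Proposition 1 and Corollary 2 there) is that the problem is NP-hard and has no constant-factor approximation unless P = NP. It holds already for two time blocks, identical capacities and full compatibility.

That result rests on distances of unbounded spread that may violate the triangle inequality. Walking distances are more regular, and the longest walk is usually a modest multiple of the shortest. We ask how well the problem can be approximated as a function of this multiple, denoted by $\Delta$.

Three lines of earlier work bear on the question. The first concerns the quadratic assignment problem (QAP). Sahni and Gonzalez (1976) ruled out constant ratios, and Queyranne (1986) ruled out polynomial ratios even for points on a line. Hassin et al. (2009) studied metric instances whose flows form special graphs. Ćustić et al. (2017) transferred QAP inapproximability to the bilinear assignment problem, which contains the two-block lecture-hall problem. Lower bounds of unbounded size necessarily use unbounded $\Delta$, since every permutation is a $\Delta$-approximation for the QAP.

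The second line concerns bounded distances. The traveling salesman problem with distances one and two excludes an approximation scheme (Papadimitriou and Yannakakis, 1993). The closest result to ours is due to Makarychev et al. (2014). Their randomized reduction produces two graphs such that either the first is a subgraph of the second, or every injection preserves only a small fraction of its edges. Assigning distance 1 to edges and 2 to non-edges gives QAP hardness $2-\varepsilon$ under randomized reductions. Their analysis does not show that the lost edges are stretched any further than 2.

The third line concerns metric labeling. Chuzhoy and Naor (2007) designed a $k$-prover system that forces long distances, and used it to rule out constant ratios. See Chen and Zhu (2026) for recent work on the related 0-extension problem. In these problems, assignment costs or terminals tie vertices to prescribed locations. With interchangeable halls, no lecture can be tied to any hall.

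*Research gap and contribution.* To our knowledge, the approximation threshold was not known for any $\Delta>2$, either for lecture halls or for the metric QAP. We show that it equals $\Delta$ for every fixed $\Delta>1$, assuming only P ≠ NP. For lecture halls, the matching upper bound assumes interchangeable halls and short breaks, and we show that neither assumption can be dropped. Under a stronger complexity assumption, the lower bound extends to $\Delta$ almost as large as $\sqrt{\log n}$.

The proof uses the prover system and the edge-type argument of Chuzhoy and Naor (2007), together with the vertex clouds and label-extended graph of Makarychev et al. (2014). The main new ingredient is a deterministic construction that forces the flow graph to respect the constraints of the prover system. It encodes different constraints by graphs of very different girths. It borrows the use of separators as obstructions to embeddings (Benjamini et al., 2012; Hume, 2017) and the deletion of short cycles from a random structure (Nešetřil and Rödl, 1989; Feder and Vardi, 1998). We do not use the Unique Games Theorem (OpenAI, 2026).

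## 2. Problem statement and complexity

An instance consists of the following data.

**Halls ($H$).** Each hall has a capacity, and $d_{h,h'}\ge 0$ is the distance from $h$ to $h'$.

**Lectures ($L$).** Each lecture $l$ has a time interval of positive length, a number of students, a set $H(l)$ of compatible halls, and penalties $p_{lh}\ge0$.

**Successor pairs ($A$).** For $(l,l')\in A$, lecture $l'$ starts no earlier than $l$ ends, and $c_{l,l'}\ge0$ students walk from $l$ to $l'$.

A feasible assignment $\varphi$ gives each lecture a compatible hall and gives overlapping lectures different halls. Its cost is

$$\sum_{(l,l')\in A}c_{l,l'}\,d_{\varphi(l),\varphi(l')}+\sum_{l\in L}p_{l,\varphi(l)}.$$

We use four restrictions.

**$\Delta$-bounded distances.** We have $d_{h,h}=0$, and $1\le d_{h,h'}\le\Delta$ for $h\ne h'$. The instance is *metric* if $d$ is also symmetric and satisfies the triangle inequality.

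**Interchangeable halls.** Capacities are identical, $H(l)=H$ for all $l$, and all penalties vanish.

**Short breaks.** No lecture fits in time between the two lectures of a successor pair.

**Basic instances.** Halls are interchangeable, every lecture occupies one of two consecutive time blocks, and every $c_{l,l'}$ is 0 or 1. Such instances have short breaks.

**Theorem 1.** *Fix a rational $\Delta>1$.*

*(a) There is a polynomial-time $\Delta$-approximation algorithm for feasible $\Delta$-bounded instances with interchangeable halls and short breaks.*

*(b) For every fixed $\rho$ with $1\le\rho<\Delta$, it is NP-hard to approximate metric $\Delta$-bounded basic instances within ratio $\rho$, even with lecture sizes bounded by a constant. This remains true if, for a fixed $b$, the algorithm may place up to $b$ simultaneous lectures in each hall and is compared with the optimum without overbooking.*

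Part (b) follows from a statement about graphs, proved in Section 3. Call a map *$b$-to-one* if every point has at most $b$ preimages.

**Proposition 2.** *Fix integers $D,b\ge1$ and a rational $0<\varepsilon<1$. Let $G$ be a bipartite graph with $m\ge1$ edges and degree bounded by a suitable constant, and let $\widehat G$ be a graph with at least as many vertices. It is NP-hard to distinguish the following cases.*

*(Yes) $G$ is isomorphic to a subgraph of $\widehat G$.*

*(No) Every $b$-to-one map $V(G)\to V(\widehat G)$ sends at most $\varepsilon m$ edges of $G$ to pairs at distance at most $D$ in $\widehat G$.*

*Proof of Theorem 1.* (a) Write $l\prec l'$ if $l$ ends no later than $l'$ starts. Up to renaming halls, a feasible assignment is a partition of $L$ into at most $|H|$ chains of this order.

Form a bipartite graph on two copies of $L$, with an edge $(l,l')$ whenever $l\prec l'$. Its weight is $c_{l,l'}$ if $(l,l')\in A$ and zero otherwise. Linking consecutive members of each chain identifies the chain partitions with the matchings that have at least $|L|-|H|$ edges. Because breaks are short, a successor pair shares a hall exactly when it belongs to the matching.

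A heaviest such matching, found by minimum-cost flow, therefore minimizes the total flow $Z$ that changes halls. The resulting assignment costs at most $\Delta Z$, and every feasible assignment costs at least $Z$.

(b) Choose $\varepsilon$ with $(1-\varepsilon)\Delta>\rho$. Apply Proposition 2 with $D=\lceil\Delta\rceil-1$ and with $2b$ in place of $b$. The halls are the vertices of $\widehat G$, with the metric

$$d_{h,h'}=\min\{\operatorname{dist}_{\widehat G}(h,h'),\Delta\}.\tag{1}$$

The two sides of $G$ are the lectures of the two blocks. Each edge is one student who attends its two endpoints, and each isolated lecture receives one student of its own. The common capacity is the degree bound.

In the Yes case, the embedding is a feasible assignment of cost $m$. In the No case, any assignment with at most $b$ simultaneous lectures per hall is $2b$-to-one, so it costs at least $(1-\varepsilon)\Delta m>\rho m$. □

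**Corollary 3.** *Unless P = NP, no constant ratio is achievable on basic instances with integer metric distances. For each ratio, this holds with distances and lecture sizes bounded by constants depending on that ratio.*

*Proof.* Take an integer $\Delta$ larger than the ratio, and note that (1) is then integral. □

Corollary 3 contains Corollary 2 of Raviv (2026) and proves it independently. The reduction given there adds a constant to the QAP objective, a step that preserves optimal solutions but need not preserve ratios.

The next theorem, proved in Subsection 3.5, lets $\Delta$ grow.

**Theorem 4.** *Fix rationals $0<\alpha<1/2$ and $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}})$, no polynomial-time algorithm has ratio $(1-\varepsilon)\Delta$, for all large $n$, on metric $\Delta$-bounded basic instances with $n$ halls and $\Delta=\lfloor(\log_2 n)^\alpha\rfloor$.*

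**Corollary 5.** *The lower bounds of Theorems 1(b) and 4 also hold, under the same respective assumptions, for the QAP with a symmetric 0/1 flow matrix and metric $\Delta$-bounded distances.*

*Proof.* Both theorems come from pairs $(G,\widehat G)$ with the Yes/No gap of Proposition 2. Pad $G$ with isolated vertices until the two graphs have equal order. Use its adjacency matrix as the flow matrix and (1) as the distance matrix. The same cost comparison applies. □

The assumptions of Theorem 1(a) cannot be dropped. The following simple reductions are in the spirit of Carter and Tovey (1992).

**Proposition 6.** *Let all distances between distinct halls equal 1 and let penalties vanish. Deciding whether a feasible assignment of cost zero exists is NP-complete (i) with two blocks and arbitrary compatibility sets, and (ii) with three interchangeable halls and arbitrary breaks. Thus neither case admits a finite ratio unless P = NP.*

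*Proof.* We reduce from three-dimensional matching and from 3-coloring (Garey and Johnson, 1979).

(i) The halls are the triples $(x,y,z)$, and we may assume that every element lies in some triple. Each $x$ has one lecture in each block, with one common student. Each $y$ has $\deg(y)-1$ lectures in the first block, and each $z$ has $\deg(z)-1$ lectures in the second. A lecture is compatible with the triples that contain its element.

The $y$-lectures leave exactly one triple free for each $y$, and the $z$-lectures do the same for each $z$. Hence the two lectures of every $x$ can share a hall exactly when a perfect three-dimensional matching exists. Feasibility itself is decided by two bipartite matchings.

(ii) Create one time slot per edge of a graph and one student per vertex. Each student attends a private lecture in the slot of every incident edge. Zero cost means that each student keeps one hall throughout, and such assignments correspond to proper 3-colorings. □

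## 3. Reductions

This section first turns a label cover instance into a family of layered graphs. We show that two properties of a layered graph, mixing and rigidity, imply the gap in Proposition 2. We then construct graphs with these properties, deterministically for fixed parameters and at random for growing ones.

### 3.1. Label cover and queries

A label cover instance is a bipartite graph with edge set $E\ne\emptyset$ and a map $\pi_e:[\sigma]\to[\sigma]$ for each edge. A labeling of the vertices by $[\sigma]$ satisfies $e$ if $\pi_e$ sends the label of the left endpoint to the label of the right endpoint. We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; Feige, 1998, Section 2).

**Label cover theorem.** *For every $0<\eta<1/2$ there are integers $\sigma,r\le\eta^{-O(1)}$, depending only on $\eta$, with the following property. A 3SAT formula of size $z$ can be transformed in time $z^{O(\log(1/\eta))}$ into a label cover instance with $\sigma$ labels and maximum degree at most $r$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than $\eta|E|$ edges.*

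Given $D,b,\varepsilon$, set

$$k=\lceil(4D+12)/\varepsilon\rceil,\qquad \eta=1/(2k^3),$$

and take such an instance. Let $P$ be the set of pairs $ij$ with $1\le i<j\le k$. Put $\Omega=E^P$ and $\Lambda=[\sigma]^P$, and define

$$\delta=\eta/\sigma,\quad \tau=\lceil32/\delta^2\rceil,\quad \theta=k\tau r^{k-1},\quad \mu=b|\Lambda|,\quad B=\mu\theta^{D+1}.$$

In a graph of maximum degree at most $\theta$, a ball of radius $D$ has at most $\theta^{D+1}$ vertices. Its preimage under a $\mu$-to-one map therefore has at most $B$ elements.

For $\omega\in\Omega$ and a *type* $t\in[k]$, the *query* $q_t(\omega)$ records $t$ and one entry for each $ij\in P$. This entry is

- the left endpoint of $\omega_{ij}$, if $t=i$;
- the right endpoint of $\omega_{ij}$, if $t=j$;
- the edge $\omega_{ij}$, otherwise.

Let $Q$ be the set of all queries. Each query arises from at most $r^{k-1}$ tuples $\omega$.

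The *color* of $\omega$ is the tuple of maps $(\pi_{\omega_{ij}})_{ij\in P}$. Number all possible colors $1,\dots,K$. The number $K$ depends only on $k$ and $\sigma$.

### 3.2. Layered graphs

A *layer* is a bipartite graph with *leaves* $[k]\times[M]$ on one side and *centers* on the other, in which each center has exactly one neighbor in $\{t\}\times[M]$ for every type $t$.

A layer is *$N$-mixing* if it has between $N/2$ and $N$ centers and, for all $i<j$ and $X,Y\subseteq[M]$, the number of centers with neighbors in both $\{i\}\times X$ and $\{j\}\times Y$ is at most

$$\left(|X||Y|/M^2+\delta\right)N.\tag{2}$$

A *layered graph* $G$ has leaf set $Q\times[M]$. For each $\omega\in\Omega$ it contains one layer, with its own set $W_\omega$ of centers, whose leaf $(t,x)$ is identified with $(q_t(\omega),x)$. Write $W=\bigcup_\omega W_\omega$, so that $G$ has $m=k|W|$ edges. Centers in $W_\omega$ have the color of $\omega$. An edge has the color of its center and the type of its leaf.

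Given $\psi:V(G)\to V(G)$, call an edge $wv$ *stray* if $\psi(w)$ and $\psi(v)$ are joined by a walk of length at most $D$ that uses no edge of the color of $wv$. Walks of length zero are allowed. We call $G$ *admissible* if it has the following two properties.

**Mixing.** All layers are $N$-mixing for the same $N$.

**Rigidity.** Every $\mu$-to-one map $\psi:V(G)\to V(G)$ has at most $10|W|$ stray edges.

The graph $\widehat G$ has vertex set $V(G)\times\Lambda$. For each edge $wv$ of type $t$ with $w\in W_\omega$, and each $a\in\Lambda$, join $(w,a)$ to $(v,a')$, where

$$a'_{ij}=\begin{cases}\pi_{\omega_{ij}}(a_{ij})&\text{if }t=j,\\ a_{ij}&\text{otherwise.}\end{cases}\tag{3}$$

This edge inherits the type and color of $wv$. The projection $\widehat G\to G$ sends edges to edges.

**Lemma 7.** *Let $G$ be a layered graph. If the label cover instance is satisfiable, then $(G,\widehat G)$ is a Yes instance. If no labeling satisfies more than $\eta|E|$ edges and $G$ is admissible, then it is a No instance.*

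*Proof.* Suppose that a labeling satisfies all edges. Each vertex $x$ of $G$ belongs to a tuple $\omega$ or to a query. Define $a(x)\in\Lambda$ entry by entry: use the label of the entry if it is a vertex, and the label of its left endpoint if it is an edge. By (3), the map $x\mapsto(x,a(x))$ embeds $G$ in $\widehat G$.

For the second statement, let $\varphi:V(G)\to V(\widehat G)$ be $b$-to-one. Its projection $\psi$ to $V(G)$ is $\mu$-to-one. Call an edge *short* if $\varphi$ sends its endpoints to distance at most $D$.

*Preserved values.* For $ij\in P$, put $\operatorname{left}_{ij}(x,a)=a_{ij}$. If $x$ is a leaf of type $i$ or $j$, put $\operatorname{right}_{ij}(x,a)=a_{ij}$. For any other $x$, the $ij$ entry of its tuple or query is an edge $e$, and we put $\operatorname{right}_{ij}(x,a)=\pi_e(a_{ij})$. By (3):

- $\operatorname{left}_{ij}$ is unchanged along every edge of $\widehat G$ whose type is not $j$;
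- $\operatorname{right}_{ij}$ is unchanged along every edge of $\widehat G$ whose type is not $i$.

Let $w\in W_\omega$ have neighbors $v_1,\dots,v_k$, indexed by type. Call $ij$ *consistent at $w$* if

$$\pi_{\omega_{ij}}\bigl(\operatorname{left}_{ij}(\varphi(v_i))\bigr)=\operatorname{right}_{ij}(\varphi(v_j)).\tag{4}$$

*Few centers have a consistent pair.* Fix $ij$. For $\omega\in\Omega$, let $f(\omega)$ be the fraction of pairs $(x,y)\in[M]^2$ for which (4) holds with $v_i=(q_i(\omega),x)$ and $v_j=(q_j(\omega),y)$. Apply (2) once for each of the $\sigma$ possible values of $\operatorname{left}_{ij}(\varphi(v_i))$. This shows that $ij$ is consistent at no more than $(f(\omega)+\sigma\delta)N$ centers of $W_\omega$.

Now fix $x$, $y$ and all entries of $\omega$ except $\omega_{ij}$. Then $v_i$ depends only on the left endpoint of $\omega_{ij}$, and $v_j$ only on its right endpoint. So (4) says that one fixed labeling satisfies $\omega_{ij}$. It follows that the average of $f$ over $\Omega$ is at most $\eta$.

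Since $\sigma\delta=\eta$ and $N|\Omega|\le2|W|$, the number of centers with some consistent pair is at most

$$\binom k2\cdot2\eta N|\Omega|\le2k^2\eta|W|=|W|/k.\tag{5}$$

*Many short edges force a consistent pair.* Suppose that $w\in W_\omega$ has at least $4D+2$ short edges, and that one of them is not stray. A shortest path between the images of that edge's endpoints projects to a walk of length at most $D$ in $G$. The path must therefore contain an edge of the color of $w$. Thus $\varphi(w)$ is within distance $D$ of a vertex $(w',a)$, where $w'\in W_{\omega'}$ and $\omega'$ has the same color as $\omega$.

Let $I$ be the set of types of the short edges at $w$. For $t\in I$, choose a walk of length at most $2D$ from $\varphi(v_t)$ to $(w',a)$, and let $T_t$ be the set of edge types on it. At most $2D|I|$ pairs $i<j$ in $I$ have $j\in T_i$ or $i\in T_j$. Since $\binom{|I|}2>2D|I|$, some pair has $j\notin T_i$ and $i\notin T_j$. For this pair,

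$$\operatorname{left}_{ij}(\varphi(v_i))=a_{ij},\qquad \operatorname{right}_{ij}(\varphi(v_j))=\pi_{\omega'_{ij}}(a_{ij})=\pi_{\omega_{ij}}(a_{ij}).$$

Hence $ij$ is consistent at $w$.

*Counting.* Every short edge is stray, or has a center with at most $4D+1$ short edges, or has a center with a consistent pair. By rigidity and (5), the number of short edges is at most

$$10|W|+(4D+1)|W|+|W|\le\varepsilon k|W|=\varepsilon m.\qquad\square$$

### 3.3. Random layers

A *gadget* is a bipartite graph of centers and leaves with $\nu$ leaves of each of the $k$ types. Each center has one neighbor of each type, and all leaves have the same degree $\gamma\le k$.

Let $M$ be a multiple of $\nu$. A *random layer* built from a gadget consists of $\tau$ independent rounds. In each round, take $M/\nu$ disjoint copies of the gadget. For each type $t$, identify their $M$ leaves of that type with $\{t\}\times[M]$ by an independent uniformly random bijection.

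The layer has $N=\gamma\tau M$ centers, and its leaves have degree at most $k\tau$. Any layered graph assembled from such layers, or from parts of them, has maximum degree at most $\theta$.

**Lemma 8.** *A random layer is $N$-mixing with probability at least $1-k^2e^{-M/2}$.*

*Proof.* Fix $i,j,X,Y$. The count in (2) has mean $N|X||Y|/M^2$. It depends on $2\tau$ bijections with $M$ entries each, and swapping two values of one bijection changes it by at most $2\gamma$. Exposing the entries one at a time gives a martingale with differences at most $2\gamma$. By Azuma's inequality (see McDiarmid, 1989), the bound (2) fails with probability at most

$$\exp\left(-\frac{(\delta\gamma\tau M)^2}{2\cdot2\tau M\cdot(2\gamma)^2}\right)=e^{-\delta^2\tau M/16}\le e^{-2M}.$$

There are at most $k^24^M$ choices of $i,j,X,Y$, and $4e^{-2}<e^{-1/2}$. □

### 3.4. A deterministic construction

Throughout this subsection $D,b,\varepsilon$ are fixed, so $K$, $\theta$, $\mu$ and $B$ are constants. We use twice the following fact. A graph homomorphism that is injective on every neighborhood sends a closed non-backtracking walk to another such walk, and such a walk contains a cycle no longer than itself.

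*Gadgets of increasing girth.* There are $k$-regular graphs of arbitrarily large girth (Erdős and Sachs, 1963). Take the bipartite double cover of one. By König's theorem its edges split into perfect matchings $f_1,\dots,f_k$, which we view as bijections from the left side to the right side.

Create centers $(i,y)$ for $i\in[k]$ and $y$ on the left, and leaves $(t,y')$ for $t\in[k]$ and $y'$ on the right. Join $(i,y)$ to $(t,f_{i+t}(y))$, with indices modulo $k$. The result is a gadget with $\gamma=k$ and with equally many centers and leaves. Forgetting the first coordinate is injective on neighborhoods, so the girth has not decreased.

Put $m_0=1$. For $\kappa=1,\dots,K$ in turn, choose such a gadget $R_\kappa$, with $m_\kappa$ edges, so that

$$\operatorname{girth}(R_\kappa)>2\theta kB\,m_{\kappa-1}.\tag{6}$$

In particular, $m_\kappa>m_{\kappa-1}$ and $\operatorname{girth}(R_\kappa)>Dm_{\kappa-1}$. Set $g=Dm_K$. The degree bound $\theta$ was fixed before the gadgets were chosen, so this choice is not circular.

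*A template of constant size.* A *slot* is a pair $(\kappa,i)$ with $\kappa\in[K]$ and $i\in[kr^{k-1}]$. Let $M$ be a large common multiple of the gadgets' values of $\nu$. For each slot $(\kappa,i)$, build an independent random layer from $R_\kappa$, all on the same leaf set $[k]\times[M]$. Each layer has $N=k\tau M$ centers. The *incidence graph* has one node for each leaf and one for each gadget copy, and joins each copy to its leaves.

The expected number of cycles of length at most $g$ in the incidence graph is bounded independently of $M$. Indeed, there are $O(M^{2h})$ candidate cycles with $h$ leaves and $h$ copies. Each of the $2h$ incidences of a candidate requires one bijection to match a given leaf to one of at most $\nu_{\max}$ positions, where $\nu_{\max}$ is the largest value of $\nu$. Two requirements on the same leaf and the same bijection are contradictory, because the copies in one round are disjoint. Otherwise, all requirements hold with probability at most $(\nu_{\max}/(M-g))^{2h}$.

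By Markov's inequality and Lemma 8, for large $M$ there is an outcome in which every layer is $N$-mixing and the number of these cycles is bounded independently of $M$. Delete the centers and edges of one gadget copy from each such cycle. For large $M$, every layer keeps at least $N/2$ centers and so remains $N$-mixing. The incidence graph now has girth greater than $g$.

Fix one such outcome, and call it the *template*. It depends only on $D,b,\varepsilon$, so it can be built into the reduction.

*The graph $G$.* Each $\omega$ shares a query with fewer than $kr^{k-1}$ other tuples. Greedily give each $\omega$ a number $i(\omega)\in[kr^{k-1}]$ so that tuples sharing a query get different numbers. If $\omega$ has color $\kappa$, use for it the template layer of slot $(\kappa,i(\omega))$.

This defines a layered graph $G$ with the mixing property. Its edges are partitioned into gadget copies, and copies of $R_\kappa$ carry color $\kappa$.

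**Lemma 9.** *Every cycle of $G$ of length at most $g$ lies in a single gadget copy.*

*Proof.* The incidence graph of $G$ maps naturally to that of the template. This map is injective on the neighborhood of each copy. It is also injective on the neighborhood of each leaf, because tuples sharing a query have different slots. Hence the incidence graph of $G$ has girth greater than $g$.

A cycle of $G$ that is not contained in one copy splits into maximal segments, each inside one copy. The segments meet at leaves and have at least two edges each. Replacing each segment by the path leaf–copy–leaf gives a closed non-backtracking walk in the incidence graph that is no longer than the cycle. So the cycle has length greater than $g$. □

**Lemma 10.** *The graph $G$ has the rigidity property.*

*Proof.* Let $\psi$ be $\mu$-to-one, and let $R$ be a copy of $R_\kappa$ in $G$. We show that $R$ has fewer than $2|V(R)|$ stray edges. This number is four times the number of centers of $R$, so summing over all copies proves the lemma.

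Suppose otherwise. Repeatedly deleting vertices of degree at most two from the graph of stray edges of $R$ cannot remove all its edges. Hence there is a connected subgraph $J$ of $R$, with minimum degree at least three, all of whose edges are stray.

For each edge $xy$ of $J$, choose a walk from $\psi(x)$ to $\psi(y)$ of length at most $D$ that avoids color $\kappa$. Let $\Gamma$ be the union of these walks. It is connected and has at most $Dm_\kappa\le g$ edges.

By Lemma 9, every cycle of $\Gamma$ lies in one gadget copy. The color of that copy is not $\kappa$. It is also not larger than $\kappa$, since all later gadgets have girth greater than $Dm_\kappa$. Thus

$$\text{every cycle of }\Gamma\text{ lies in a copy with at most }m_{\kappa-1}\text{ edges.}\tag{7}$$

Put $s=kBm_{\kappa-1}$. By (6), the graph $J$ has girth greater than $2\theta s$, and so it has more than $s$ vertices. Root a spanning tree of $\Gamma$, and weight each vertex by its number of preimages in $J$. Choose a deepest vertex whose subtree has weight at least $s$. Let $Z$ be the vertex set of this subtree, and let $X=V(J)\cap\psi^{-1}(Z)$. The chosen vertex has weight at most $\mu$ and has at most $\theta$ children, so

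$$s\le|X|\le\mu+\theta s\le2\theta s.$$

By the girth bound, $X$ induces a forest in $J$. The number of edges of $J$ leaving $X$ is therefore at least

$$3|X|-2(|X|-1)>s.\tag{8}$$

In particular $X\neq V(J)$, so the chosen vertex is not the root. Let $f$ be its parent edge. Every other edge of $\Gamma$ leaving $Z$ is a non-tree edge whose fundamental cycle contains $f$. By (7), and because each edge belongs to only one copy, at most $m_{\kappa-1}$ edges of $\Gamma$ leave $Z$.

The walk of each edge counted in (8) uses one of these edges. On the other hand, a fixed edge of $\Gamma$ is used by at most $kB$ walks. Indeed, if the walk of $xy$ uses it, then $\psi(x)$ lies within distance $D$ of a fixed one of its endpoints. This leaves at most $B$ choices for $x$ and then at most $k$ for $y$.

Hence at most $kBm_{\kappa-1}=s$ edges of $J$ leave $X$, contradicting (8). □

*Proof of Proposition 2.* The graph $G$ is admissible and has maximum degree at most $\theta$. Since $k$, $|\Lambda|$ and the template are fixed, $G$ and $\widehat G$ are computed deterministically in polynomial time. Apply Lemma 7 and the label cover theorem. □

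### 3.5. Growing distances

The gadgets in (6) grow too fast to give Theorem 4. We replace them with independent randomness.

**Lemma 11.** *Let $M\ge M_0:=100\cdot2^k\tau|\Omega|B^2$. For each $\omega$, use an independent random layer built from the star with one center and $k$ leaves. The resulting layered graph is admissible with probability at least $0.98$.*

*Proof.* Here $N=\tau M$. By Lemma 8, mixing fails with probability at most $|\Omega|k^2e^{-M/2}\le0.01$.

Fix $\omega$ and condition on all other layers. Let $G'$ be $G$ without the edges of the layer of $\omega$. Any walk certifying that an edge of this layer is stray lies in $G'$.

Since $\tau\ge k$, the layer has $N+kM\le2N$ vertices, and $|V(G)|\le2\tau|\Omega|M\le M^2$. There are therefore at most $M^{4N}$ restrictions of $\psi$ to the vertices of the layer. Fix one that is $\mu$-to-one. For each center $w$, at most $B$ leaves $v$ of the layer satisfy $\operatorname{dist}_{G'}(\psi(w),\psi(v))\le D$.

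A uniformly random bijection between $M$-element sets sends $h$ given points into prescribed sets of size at most $B$ with probability at most

$$B^h\,\frac{(M-h)!}{M!}\le(eB/M)^h\le M^{-h/2}.$$

Index the edges of the layer by their $kN$ center–type pairs. The bijections are independent, so a given set of $10N$ edges passes the distance test with probability at most $M^{-5N}$. The probability that some $\psi$ has $10N$ or more stray edges in this layer is thus at most

$$M^{4N}\,2^{kN}M^{-5N}=(2^k/M)^N\le1/(100|\Omega|).$$

A union bound over $\omega$ completes the proof. □

*Proof of Theorem 4.* Take a 3SAT formula of large size $z$. Set $\Delta=\lceil\log_2z\rceil^C$, where $C$ is an integer with $C(1/\alpha-2)\ge2$. Use the construction of Lemma 11 with $D=\Delta-1$, $b=2$, and $\varepsilon/2$ in place of $\varepsilon$. Then $k=O(\Delta)$.

The number of halls is $n=M(|Q|+\tau|\Omega|)|\Lambda|$. We have $\log|\Omega|=O(k^2\log k\log z)$, while $\log\tau$, $\log|\Lambda|$ and $\log B$ are $O(k^2\log k)$. At $M=M_0$, therefore,

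$$\log_2n=O(\Delta^2\log\Delta\log z)=o(\Delta^{1/\alpha}).$$

Choose the least $M$ for which $\log_2n\ge\lceil\Delta^{1/\alpha}\rceil$. For large $z$ we have $M\ge M_0$ and

$$\Delta^{1/\alpha}\le\log_2n<\Delta^{1/\alpha}+2\le(\Delta+1)^{1/\alpha}.$$

Hence $\Delta=\lfloor(\log_2n)^\alpha\rfloor$, and the construction takes time $2^{\operatorname{polylog}z}$.

Form the basic instance with distances (1). By Lemma 7, a satisfiable formula gives an assignment of cost $m$. By Lemmas 7 and 11, an unsatisfiable formula gives, with probability at least $0.98$, an instance of optimum at least $(1-\varepsilon/2)\Delta m$. An algorithm with ratio $(1-\varepsilon)\Delta$ distinguishes these cases, and so decides 3SAT in randomized quasi-polynomial time. □

## 4. Conclusions and future research

With interchangeable halls, short breaks and distances in a fixed interval $[1,\Delta]$, the best polynomial-time ratio for lecture-hall assignment is exactly $\Delta$, unless P = NP. In the worst case, no efficient method improves on minimizing the number of hall changes while ignoring distances. For the metric QAP in the same range of distances, none improves on an arbitrary permutation. These statements are asymptotic. The hard instances involve very large constants and general graph metrics, so they do not conflict with the computational results of Raviv (2026).

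Three questions remain open here. The first is how large $\Delta$ can be, as a function of $n$, before the threshold falls below $(1-o(1))\Delta$. The second is the threshold when compatibility is determined by unequal capacities alone. The third is the threshold for campuses made of buildings, with distance 1 inside a building and $\Delta$ between buildings.
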